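\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\bR{\mathbb{R}}\def\bE{\mathbb{E}}\def\bP{\mathbb{P}}
\def\bT{\mathbb{T}}\def\bZ{\mathbb{Z}}\def\bC{\mathbb{C}}
\def\dx{\Delta x}\def\dt{\Delta t}\def\eps{\varepsilon}
\def\cF{\mathcal{F}}\def\cL{\mathcal{L}}\def\cE{\mathcal{E}}
\def\cU{\mathcal{U}}\def\cN{\mathcal{N}}\def\cZ{\mathcal{Z}}
\def\fm{\mathfrak{m}}\def\one{\mathbf{1}}
\def\curl{\operatorname{curl}}\def\dv{\operatorname{div}}
\def\Tc{T_{\rm cov}}

\title{Stochastic differential equations fitted by binning are accurate\\ even when the drift estimator diverges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic differential equation whose coefficients are the unsmoothed binned estimators of drift and diffusion. With $M$ points per bin and time-step $\dt$, the drift estimator is accurate only if $M\dt\to\infty$. We prove that the fitted equation needs far less data, because the estimation noise homogenizes. For periodic elliptic diffusions in any dimension $d$ and $\dt=O(\dx^2)$, we show that its transition kernels, invariant measure and path law converge, and we give error rates. For $d\ge2$ the required trajectory is longer only by a constant factor than one that puts a single point in every bin. When $\dt=\dx^2$, it suffices to take $M\ge C\log(1/\dx)$ for $d\ge3$ and $M\ge C\log^2(1/\dx)$ for $d=2$. The first condition is sharp up to a factor $\log\log(1/\dx)$: below that level the equation fitted to Brownian data freezes.
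\end{abstract}

\section{Introduction}

A common way to build a stochastic model from a long time-series is to divide the state space into bins and to average the increments and their squares in each bin. The averages serve as the drift and diffusion coefficients of a stochastic differential equation (SDE); see, e.g., \cite{SB,BNC}. The purpose is usually to run the fitted equation, in order to forecast or to produce data with the right statistics.

Chen and Timofeyev \cite{CT} asked how the bin size $\dx$, the time-step $\dt$ and the number $M$ of points per bin should be chosen to keep the cost of the data low. For scalar equations they bounded the mean squared errors of both estimators, found that the drift requires $M\dt\to\infty$, and recommended $\dx\sim\sqrt{\dt}$. In dimension $d$ this asks for $M\gg\dx^{-2}$ points in each of $\dx^{-d}$ bins. The need for many points per bin is still regarded as what confines the method to low dimension \cite{EH}.

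In this paper we study the fitted equation itself, and the answer is different. For $\dx\sim\sqrt{\dt}$ and $d\ge3$, a logarithmic number of points per bin is enough. The estimated drift is then noise of size $\dx^{-1}$, up to a logarithm, and yet the fitted process has the correct law. The estimators are not defined until every bin has been visited, and for $d\ge2$ a constant multiple of that waiting time is all that we need. We also show that smooth statistics of the fitted process have an error of second order in the noise, apart from an unavoidable sampling error.

The statistical theory of diffusions mostly measures the error in the coefficients (e.g. \cite{Hof,GHR}). The stability bounds of \cite{HZ,ZHL} transfer a small error in the coefficients to the invariant statistics, and give nothing when that error diverges. Our starting point is that the design of \cite{CT}, with exactly $M$ points per bin, makes the leading part of the noise exactly independent from bin to bin. The fitted process is thus a non-reversible diffusion in a weak random environment.

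For fixed small bounded disorder and $d\ge3$, such processes were analyzed by multiscale induction under an isotropy assumption in \cite{BK,SZ,Feh}, and under symmetry in each coordinate hyperplane in \cite{BB}. Symmetry under $y\mapsto-y$ alone is treated in \cite{BSZ} for walks with at least seven non-random coordinates. Our environment has only this last symmetry. It is also unbounded, slowly modulated and not exactly independent, and we include $d=2$. On the other hand, our disorder tends to zero logarithmically with the scale, so we do not recover those results. This smallness allows a short proof by a continuity argument. We borrow the use of sensitivity estimates and concentration from Naddaf--Spencer and Gloria--Otto \cite{NS,GO}, and the regularity of the gradient in harmonic coordinates from Owhadi and Zhang \cite{OZ}.

Section \ref{s:set} defines the estimators and section \ref{s:exp} expands them. Section \ref{s:main} contains the main theorem. Section \ref{s:cost} deals with the cost of the data and with the failure of the method for small $M$, and section \ref{s:conc} concludes. The longer proofs are in the appendix.

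\section{Binned estimators and the fitted equation}\label{s:set}

We consider
\begin{equation}\label{sde}
dX_t=A(X_t)\,dt+D(X_t)\,dW_t,\qquad X_t\in\bR^d,\quad d\ge1,
\end{equation}
where $A$ and $D$ are smooth and $\bZ^d$-periodic, and $D$ is symmetric positive definite. The law of $X_0$ is arbitrary. Put $a=D^2/2$ and $L=a:\nabla^2+A\cdot\nabla$. On $\bT^d=\bR^d/\bZ^d$ the process has a semigroup $P_t$ and a smooth positive invariant density $\rho$. We also write $\rho(f)=\int f\rho\,dx$.

\subsection{Estimators}

We abbreviate $h=\dx=1/n$ with $n\ge3$, and $\tau=\dt$. Throughout, $M\ge d$ and
\[
\tau\le\kappa h^2
\]
for a fixed $\kappa\ge1$. For $k\in(\bZ/n\bZ)^d$ let $x_k=hk$ and $Bin_k=x_k+h[-\frac12,\frac12)^d$, modulo $\bZ^d$. Let $M_k$ consist of the first $M$ indices $j\ge0$ with $X_{j\tau}\in Bin_k$. As in the simulations of \cite{CT}, the run stops when all bins are full, that is, after $N=1+\max_k\max M_k$ steps. With $\Delta_j=X_{(j+1)\tau}-X_{j\tau}$, the estimators are
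\[
\hat A_k=\frac1{M\tau}\sum_{j\in M_k}\Delta_j,\qquad
\hat D_k^2=\frac1{M\tau}\sum_{j\in M_k}\Delta_j\Delta_j^{\top}.
\]
Let $\hat A$ and $\hat D$ be the functions equal to $\hat A_k$ and $(\hat D_k^2)^{1/2}$ on $Bin_k$. The \emph{fitted equation} is
\begin{equation}\label{fit}
dY_t=\hat A(Y_t)\,dt+\hat D(Y_t)\,dW'_t ,
\end{equation}
with $W'$ independent of the data. Almost surely every $\hat D_k^2$ is positive definite. The martingale problem is well posed for a bounded drift and a nondegenerate diffusion matrix that is constant on polyhedra \cite{BP}, so \eqref{fit} defines a strong Markov process. It is ergodic on $\bT^d$ by the Krylov--Safonov Harnack inequality. We denote its generator, semigroup and invariant law by $\hat L=\hat a:\nabla^2+\hat A\cdot\nabla$, $\hat P_t$ and $\hat\rho$. We set $P_\infty f=\rho(f)$ and $\hat P_\infty f=\hat\rho(f)$.

\subsection{Parameters}

Let $\ell=n$ for $d=1$, $\ell=\log n$ for $d=2$, and $\ell=1$ for $d\ge3$. Define
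\[
\delta^2=\frac{h^2}{M\tau},\qquad \eps_0=\delta\sqrt\ell,\qquad \eps=h+\eps_0,\qquad
T=M\tau n^d,\qquad \Tc=n^{d-2}\ell\log n .
\]
Here $\delta$ is the strength of the noise on the scale of one bin, and $T$ is the total duration of the increments used. Note that
\[
M^{-1/2}\le\sqrt\kappa\,\delta,\qquad T^{-1/2}=\delta n^{1-d/2},\qquad \eps_0^2\log n=\Tc/T .
\]
The symbols $c,C,\lesssim,\asymp$ refer to constants that depend only on $d,A,D,\kappa$ and on explicitly fixed quantities such as exponents. Repeated coordinate indices are summed.

\section{Expansion of the Estimators}\label{s:exp}

The transition density of \eqref{sde} on $\bT^d$ satisfies the classical bounds \cite{Ar}
\begin{equation}\label{heat}
ct^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t}\quad(t\le1),\qquad
|p_t(x,y)-\rho(y)|\le Ce^{-ct}\quad(t\ge1),
\end{equation}
where $|x-y|$ is the distance on the torus. Let $F$ be bounded and vanish outside $Bin_k$, and put $U=\sum_{j\ge0}(P_{j\tau}F-\rho(F))$. Summing \eqref{heat} gives
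\begin{equation}\label{pot}
\|U\|_\infty\lesssim M_0\|F\|_\infty,\qquad M_0:=\ell h^2/\tau=M\eps_0^2 .
\end{equation}
Let $\cF_i$ be the past up to time $i\tau$. For an integrable stopping time $\nu$, optional stopping gives
\begin{equation}\label{dyn}
\bE\Big[\sum_{j=i}^{\nu-1}\big(F(X_{j\tau})-\rho(F)\big)\Big|\cF_i\Big]=U(X_{i\tau})-\bE[U(X_{\nu\tau})|\cF_i]\quad\text{on }\{i\le\nu\}.
\end{equation}
The times needed to fill the bins are integrable, by \eqref{heat}.

If $j$ is the $i$-th element of $M_k$, put $g_{k,i}=\tau^{-1/2}(W_{(j+1)\tau}-W_{j\tau})$. Define
\[
\beta_k=\frac{\delta}{\sqrt M}\sum_{i=1}^Mg_{k,i},\qquad S_k=\frac1M\sum_{i=1}^Mg_{k,i}g_{k,i}^\top-I .
\]

\begin{lemma}\label{l:data}
The vectors $g_{k,i}$ are independent and standard Gaussian. Moreover,
\[
\hat A_k=h^{-1}D(x_k)\beta_k+A(x_k)+\mu_k+r_k,\qquad
\tfrac12\hat D_k^2=\tfrac12D(x_k)(I+S_k)D(x_k)+R_k ,
\]
where the $\mu_k$ are centered and pairwise uncorrelated, and for every $q<\infty$
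\[
\|\mu_k\|_{L^q(\bP)}\lesssim\delta,\qquad
\|r_k\|_{L^q(\bP)}+\|R_k\|_{L^q(\bP)}\lesssim h,\qquad
\|r_k\|_{L^2(\bP)}+\|R_k\|_{L^2(\bP)}\lesssim h\eps .
\]
\end{lemma}

\begin{proof}
The first claim is Doob's optional skipping. Write $\Delta W_j=W_{(j+1)\tau}-W_{j\tau}$. Given vectors $z_{k,i}$, let $z_j=z_{k,i}$ if $j$ is the $i$-th element of $M_k$, and $z_j=0$ if $j$ is in no $M_k$. Then $z_j$ is $\cF_j$-measurable, so $\exp\sum_{j<m}(\sqrt{-1}\,z_j\cdot\Delta W_j/\sqrt\tau+|z_j|^2/2)$ is a bounded martingale in $m$. Letting $m\to\infty$ identifies the joint characteristic function.

Next, for every smooth periodic $w$,
\begin{equation}\label{avg}
\Big\|\frac1M\sum_{j\in M_k}w(X_{j\tau})-w(x_k)\Big\|_{L^2(\bP)}\lesssim h\eps .
\end{equation}
Indeed, the $\rho$-average $\bar w$ of $w$ over $Bin_k$ equals $w(x_k)+O(h^2)$. Take $F=(w-\bar w)\one_{Bin_k}$ and $\nu=1+\max M_k$. Then $\rho(F)=0$ and $\|F\|_\infty\lesssim h$. Expanding the square and using \eqref{pot} and \eqref{dyn}, we get
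\[
\bE\Big(\sum_{j<\nu}F(X_{j\tau})\Big)^2\le4\|U\|_\infty\,\bE\sum_{i<\nu}|F(X_{i\tau})|\lesssim h^2MM_0=M^2h^2\eps_0^2 .
\]

For $j\in M_k$ put
\[
\zeta_j=\Delta_j-D(x_k)\Delta W_j,\qquad
\Theta_j=\frac{\Delta_j\Delta_j^\top-D(x_k)\Delta W_j\Delta W_j^\top D(x_k)}{2\tau}.
\]
Given $\cF_j$, their $L^q$ norms are $O(h\sqrt\tau)$ and $O(h)$, by the Burkholder--Davis--Gundy inequality. It\^o's formula gives
\[
\bE[\zeta_j|\cF_j]=\tau A(X_{j\tau})+O(\tau^2),\qquad
\bE[\Theta_j|\cF_j]=a(X_{j\tau})-a(x_k)+O(\tau).
\]
Let $\mu_k=(M\tau)^{-1}\sum_{j\in M_k}(\zeta_j-\bE[\zeta_j|\cF_j])$. These are sums of martingale differences over disjoint predictable sets. They are therefore uncorrelated, and Burkholder's inequality bounds them by $C\delta$. What is left is $r_k=M^{-1}\sum_{j\in M_k}(A(X_{j\tau})-A(x_k))+O(\tau)$, to which \eqref{avg} applies. Finally, $R_k=M^{-1}\sum_{j\in M_k}\Theta_j$. Its martingale part is $O(h/\sqrt M)$ in $L^2(\bP)$, and \eqref{avg} applies to the rest.
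\end{proof}

In particular,
\[
\|\hat A_k-A(x_k)\|_{L^2(\bP)}=\Big(\frac{\operatorname{tr}D^2(x_k)}{M\tau}\Big)^{1/2}+O(\delta+h).
\]
This agrees with the simulations in \cite{CT}, and it shows that the drift estimator diverges when $M\tau\to0$.

\section{Error of the Fitted Equation}\label{s:main}

\subsection{Main result}

\begin{theorem}\label{t:main}
There is $C_0=C_0(d,A,D,\kappa)$ with the following property. Assume that
\begin{equation}\label{cond}
T\ge C_0\Tc,\qquad\text{that is,}\qquad M\tau\ge C_0\,h^2\ell\log n .
\end{equation}
Fix $t_0>0$.
\begin{itemize}
\item[(a)] The transition kernels and the invariant law satisfy
\[
\Big(\bE\sup_{t_0\le t\le\infty}\ \sup_x\|\hat P_t(x,\cdot)-P_t(x,\cdot)\|_{TV}^2\Big)^{1/2}\lesssim h+\delta\sqrt\ell .
\]
\item[(b)] For $f\in C^1(\bT^d)$ and $g\in L^\infty(\bT^d)$,
\[
\bE\sup_{t_0\le t\le\infty}\Big|\int g\,(\hat P_tf-P_tf)\,dx\Big|\lesssim\big(h^2+\delta^2\ell+T^{-1/2}\big)\|f\|_{C^1}\|g\|_\infty .
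\]
\item[(c)] Let $n\to\infty$. For every starting point, the law of $Y$ on $C([0,\infty);\bR^d)$ given the data converges weakly, in probability, to the law of \eqref{sde} started at that point.
\end{itemize}
\end{theorem}

Under \eqref{cond} we have $\delta^2\ell\le1/(C_0\log n)$, so both bounds tend to zero as $n\to\infty$. At the same time, \eqref{cond} allows $M\tau\to0$ in every dimension. For $\tau=h^2$ the theorem reads as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
&condition \eqref{cond}&total variation error&error in (b)\\ \hline
$d=1$&$M\ge C_0n\log n$&$h+(n/M)^{1/2}$&$h^2+(n/M)^{1/2}$\\
$d=2$&$M\ge C_0\log^2n$&$h+(\log n/M)^{1/2}$&$h^2+M^{-1/2}$\\
$d\ge3$&$M\ge C_0\log n$&$h+M^{-1/2}$&$h^2+M^{-1}+h^{d/2-1}M^{-1/2}$\\ \hline
\end{tabular}
\end{center}
By comparison, consistency of $\hat A_k$ requires $M\gg n^2$.

The proof has two parts. In Appendix \ref{a:corr} we freeze $D$, keep only the independent noise $(\beta_k,S_k)$, and construct coordinates in which the large drift disappears. As long as their gradient is close to the identity, it is insensitive to the noise. Gaussian concentration then shows that it is in fact much closer, and we use this gap to raise the strength of the noise continuously from zero. In Appendix \ref{a:main} we let $D$ vary and restore the remainders of Lemma \ref{l:data}.

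\subsection{Comments on the rates}

The term $T^{-1/2}$ cannot be avoided by any estimator based on the run. Take $D=I$ and a smooth nonconstant $f$, and compare $A=0$ with $A=T^{-1/2}\nabla f$. The invariant densities are $1$ and a multiple of $\exp(2T^{-1/2}f)$, so the two values of $\rho(f)$ differ by order $T^{-1/2}$. By Girsanov's theorem and Theorem \ref{t:cost} below, the relative entropy of the two runs is $O(T^{-1}\bE[\tau N])=O(1)$. Le Cam's two-point bound gives the claim.

For $d\ge3$ the term $\delta$ in (a) is also sharp. Take $A=0$ and $D=I$. In the variable $y=x/h$, the operator $h^2\hat L$ equals $\cL=\frac12(I+S_k):\nabla^2+\beta_k\cdot\nabla$ on the unit cell centered at $k$. Choose $\psi\in C_c^\infty((-1,1)^d)$ such that $\partial_1\psi$ has integral $1$ over the central cell, and put $u(y)=\sum_k\operatorname{sign}(\beta_{k,1})\psi(y-k)$. Then $\cL u$ has zero mean under $\hat\rho$. By independence and the symmetry $g_{k,i}\mapsto-g_{k,i}$, its mean under $\rho$ has expectation $\bE|\beta_{0,1}|=\delta\sqrt{2/\pi}$. Also $\bE\|\cL u\|_\infty^2\lesssim1+\bE\max_k(|\beta_k|+|S_k|)^2\lesssim1$ under \eqref{cond}. Hence $\bE\|\hat\rho-\rho\|_{TV}^2\gtrsim\delta^2$.

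\section{Cost of the Data}\label{s:cost}

The next result identifies $\Tc$, for $d\ge2$, with the time needed to put one point in every bin. Its proof uses the standard method for cover times \cite{Mat}; see \cite{DPRZ} for the sharp constant for planar Brownian motion.

\begin{theorem}\label{t:cost}
For all $M\ge1$ we have $\bE[\tau N]\lesssim T+\Tc$. If $d\ge2$ and $n$ is large enough, then $\bE[\tau N]\asymp T+\Tc$.
\end{theorem}

So for $d\ge2$, the smallest $M$ allowed by \eqref{cond} costs only a constant factor more than $M=1$. In terms of the length of the trajectory, Theorem \ref{t:main} cannot be improved by more than a constant.

One may still ask whether $M\to\infty$ would be enough when $\tau=h^2$, since the noise strength $\delta=M^{-1/2}$ then tends to zero. It is not.

\begin{theorem}\label{t:freeze}
Let $A=0$, $D=I$, $\tau=h^2$ and $Y_0=0$. There is $c_1=c_1(d)>0$ such that if $n\to\infty$ and
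\[
17d\le M\le c_1\log n/\log\log n ,
\]
then $\sup_{t\le n}|Y_t|\le Cn^{-1/4}$ with probability tending to one under the joint law of the data and $Y$.
\end{theorem}

In this range the model fitted to Brownian motion does not move. The cause is a rare group of bins in which all recorded increments are small and point toward a common vertex. Such a group is a version of the naive traps of random walks in random environment \cite{Zei}. It is unusually deep because small increments reduce the estimated diffusion quadratically and the estimated drift only linearly. Both theorems are proved in Appendix \ref{a:cost}.

\subsubsection*{Discussion}

Suppose that we want an error of order $\alpha$ in Theorem \ref{t:main}(b). The three terms are all $O(\alpha)$ for
\[
\dx\asymp\sqrt\alpha,\qquad\dt\asymp\alpha,\qquad M\asymp\max(\ell\alpha^{-1},\alpha^{d/2-3}),
\]
and \eqref{cond} then holds for small $\alpha$. This is the scaling $\dx\sim\sqrt{\dt}$ of \cite{CT}, with a much smaller $M$. By Theorem \ref{t:cost},
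\[
\bE N\lesssim\alpha^{-3}\quad(d\le4),\qquad\bE N\lesssim\alpha^{-1-d/2}\quad(d\ge4).
\]
The exponent does not depend on the dimension up to $d=4$. Reducing the root mean squared error of the drift to $\alpha$ with the same $\dx$ and $\dt$ would take order $\alpha^{-3-d/2}$ steps.

\section{Conclusion}\label{s:conc}

The amount of data needed to simulate from binned estimators is governed by the time needed to visit the bins, and not by the condition $M\dt\to\infty$. A drift estimate that looks like pure noise can define an accurate model. The condition $M\dt\to\infty$ remains necessary if one wants to read the drift off the individual bins.

We have assumed smooth periodic coefficients, $\dt=O(\dx^2)$, and the same number of points in every bin. For $\dt=\dx^2$, we have located the threshold in $M$ only up to a factor $\log\log n$ when $d\ge3$, and the gap between Theorems \ref{t:main} and \ref{t:freeze} is wider when $d\le2$. We have not determined whether the terms $h^2$ and $\delta^2\ell$ in Theorem \ref{t:main}(b) are sharp.

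\appendix

\section{The Corrector}\label{a:corr}

Fix $p>\max(d,2)$. We work on $\bT_n=\bR^d/n\bZ^d$ with Lebesgue measure. Let $Q_k=k+[-\frac12,\frac12)^d$, and let $Q_k^*$ be the union of $Q_k$ and all cells touching it. An \emph{environment} is a family $\omega=(\omega_k)=(\beta_k,S_k)$ of vectors and symmetric matrices, with the Euclidean norm $|\omega|$.

Choose a compact convex set of real positive definite matrices containing the range of $D$. Let $\cU$ be its closed $r_0$-neighborhood in $\bC^{d\times d}$, with $r_0$ so small that $a_0=\sigma\sigma^\top/2$ has uniformly positive definite real part for $\sigma\in\cU$. Complex values of $\sigma$ will give us derivatives in $\sigma$ at no cost. Put
\[
\cL=(a_0+a_1):\nabla^2+b\cdot\nabla,\qquad a_1=\tfrac12\sigma S_k\sigma^\top,\quad b=\sigma\beta_k\quad\text{on }Q_k .
\]
For a vector field $V$ we write $a:\nabla V=a_{ij}\partial_jV_i$ and $\curl V=(\partial_jV_i-\partial_iV_j)$. The Mikhlin multiplier theorem and scaling give, uniformly in $n$ and $\sigma$,
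\begin{equation}\label{cz}
\|\nabla V\|_q\lesssim\|a_0:\nabla V\|_q+\|\curl V\|_q,\qquad 1<q<\infty .
\end{equation}

Let $\mathcal O$ be the open set of environments such that, for all $\sigma\in\cU$, the map $(u,s)\mapsto\cL u-s$ is an isomorphism from $\{u\in W^{2,p}:\int u=0\}\times\bC$ to $L^p$. For $\omega\in\mathcal O$ define the corrector $\phi=(\phi^l)$, of mean zero, and the constant vector $\bar b$ by
\begin{equation}\label{cell}
\cL\phi^l+b_l=\bar b_l,\qquad l=1,\dots,d .
\end{equation}
Both are smooth in $\omega$ and holomorphic in $\sigma$. Set
\[
\fm(\omega)=\max\Big\{\max_k|\omega_k|,\ \sup_{\sigma\in\cU}\|\nabla\phi\|_\infty,\ \sup_{\sigma\in\cU}n|\bar b|\Big\}
\]
on $\mathcal O$, and $\fm=\infty$ elsewhere. The function $\fm$ is continuous on $\mathcal O$, and $\fm(0)=0$. Below, $Z$ denotes any one of the three fields $\nabla\phi$, $\nabla^2\phi$, $n\bar b$.

\subsection{Deterministic estimates}

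\begin{lemma}\label{l:det}
Let $\eta>0$ be small enough, and suppose that $\fm(\omega)\le\eta$. The following hold for $\sigma\in\cU$, with constants independent of $n$ and $\eta$.
\begin{itemize}
\item[(i)] $\|\nabla^2\phi\|_{L^p(Q_k)}\lesssim\|\nabla\phi\|_{L^p(Q_k^*)}+\sup_{Q_k^*}|b|+|\bar b|\lesssim\eta$.
\item[(ii)] If $u\in W^{2,p}$, $s\in\bC$ and $\cL u-s=f$, then
\[
\|\nabla u\|_\infty\lesssim\sqrt\ell\,(\|f\|_2+\|f\|_p),\qquad
\|\nabla u\|_q+\|\nabla^2u\|_q+n^{1+d/q}|s|\lesssim n\|f\|_q\quad(q=2,p).
\]
\item[(iii)] Derivatives in a direction $\dot\omega$, denoted by dots, satisfy
\[
\|\nabla\dot\phi\|_\infty+n|\dot{\bar b}|\lesssim\sqrt\ell\,|\dot\omega|,\qquad\|\dot Z\|_2\lesssim n|\dot\omega| .
\]
Also, $\nabla\phi$ and $n\bar b$ are $Cn^d$-Lipschitz in $\sigma$.
\end{itemize}
The function $\min(\fm,\eta)$ is $C\sqrt\ell$-Lipschitz on the space of all environments.
\end{lemma}

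\begin{proof}
(i) Subtract from $\phi$ its mean over $Q_k^*$ and multiply by a cutoff. Apply \eqref{cz} to the gradient of the product, absorb the term containing $a_1$, and use the Poincar\'e inequality.

(ii) Let $B_{il}=\delta_{il}+\partial_i\phi^l$, and define $V\in W^{1,p}$ by $\partial_iu=B_{il}V_l$. We have $\partial_jB_{il}=\partial_iB_{jl}$. Together with \eqref{cell}, this gives
\[
\cL u=(a_0+a_1)_{ij}B_{il}\,\partial_jV_l+\bar b\cdot V,\qquad
B_{il}\,\partial_jV_l-B_{jl}\,\partial_iV_l=0 .
\]
Therefore
\[
|a_0:\nabla V-s|+|\curl V|\lesssim|f|+\eta|\nabla V|+\eta n^{-1}|V| .
\]
Since $BV=\nabla u$ has mean zero, the mean $\bar V$ of $V$ is at most $C\eta$ times the mean of $|V|$. Hence $\|V\|_q\lesssim\|V-\bar V\|_q$ for $1\le q\le\infty$, and $\|V\|_q\lesssim n\|\nabla V\|_q$. Since $a_0:\nabla V$ has mean zero, \eqref{cz} and absorption yield
\[
\|\nabla V\|_q+n^{d/q}|s|\lesssim\|f\|_q,\qquad q=2,p .
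\]
This bounds $s$ and $\|\nabla u\|_q$. The bound for $\nabla^2u$ then follows from the equation and \eqref{cz}. Finally,
\[
|V(y)-\bar V|\lesssim\int_{\bT_n}|y-z|^{1-d}|\nabla V(z)|\,dz\lesssim\|\nabla V\|_p+\sqrt\ell\,\|\nabla V\|_2 ,
\]
where we split the integral at $|y-z|=1$ and used $p>d$ and $\int_1^{n}r^{1-d}dr\asymp\ell$.

(iii) Differentiating \eqref{cell} gives $\cL\dot\phi^l-\dot{\bar b}_l=f$ with $f=-\dot a_1:\nabla^2\phi^l-\dot b_iB_{il}$. By (i), $\|f\|_{L^p(Q_k)}\lesssim|\dot\omega_k|$, so $\|f\|_2+\|f\|_p\lesssim|\dot\omega|$. Apply (ii) and note that $n^{1-d/2}\le\sqrt\ell$. For a derivative in $\sigma$ the same argument applies with $\|f\|_2+\|f\|_p\lesssim n^{d/2}|\dot\sigma|$.

By (ii), for fixed $n$ the inverse operators are uniformly bounded on $\{\fm\le\eta\}$. A limit of environments in this set thus lies in $\mathcal O$, and so the set is closed. It follows that $\min(\fm,\eta)$ is continuous everywhere. By (iii) it is locally $C\sqrt\ell$-Lipschitz on the open set $\{\fm<\eta\}$, and it is constant elsewhere. Restricting to line segments gives the global bound.
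\end{proof}

\subsection{Probabilistic estimates}

Now let $\omega$ be the random environment of section \ref{s:exp}. From here on constants may depend on $\eta$, except in bounds written as $C\eta$.

\begin{proposition}\label{p:corr}
For each small enough $\eta$ there is $c_0>0$ such that the following holds if $\eps_0^2\log n\le c_0$. The event $\cE_0=\{\fm\le\eta/2\}$ satisfies $\bP(\cE_0^c)\le2e^{-c/\eps_0^2}$. For all $\sigma\in\cU$, $y$, $k$ and $q<\infty$,
\begin{equation}\label{mom}
\bE\Big[\one_{\cE_0}\big(|\nabla\phi(y)|+\|Z\|_{L^p(Q_k)}\big)^q\Big]\lesssim\eps_0^q .
\end{equation}
For every deterministic $\psi\in L^2(\bT^d)$,
\begin{equation}\label{lin}
\bE\Big[\one_{\cE_0}\Big|\int_{\bT^d}Z(x/h)\psi(x)\,dx\Big|\Big]\lesssim(\eps_0^2+T^{-1/2})\|\psi\|_2 .
\end{equation}
\end{proposition}

\begin{proof}
In Steps 1--3 we evaluate everything at the environment $\theta\omega$, with bounds uniform in $\theta\in[0,1]$. Let $\chi$ be the piecewise linear function of $\fm$ that equals $1$ for $\fm\le\eta/2$ and $0$ for $\fm\ge\eta$. Products with $\chi$ are set to zero where $\chi=0$.

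\emph{Step 1: concentration.} As a function of the Gaussian vector $(g_{k,i})$, the variable $\beta_k$ has derivative of norm $\delta$. The derivative of $S_k$ has norm at most $2(1+|S_k|)^{1/2}M^{-1/2}$. Different cells depend on different coordinates. Hence the derivative of $\theta\omega$ has norm $O(\delta)$ wherever $\fm(\theta\omega)\le\eta$. By Lemma \ref{l:det}, the functions
\[
\min(\fm,\eta),\qquad\chi\nabla\phi(y),\qquad\chi n\bar b
\]
are $C\eps_0$-Lipschitz in $(g_{k,i})$. By Gaussian concentration, each of them deviates from its mean by more than $t$ with probability at most $C\exp(-ct^2/\eps_0^2)$. For the first one the prefactor is $2$.

\emph{Step 2: the means.} The reflection $(\beta_k,S_k)_k\mapsto(-\beta_{-k},S_{-k})_k$ preserves the law of the environment and the value of $\fm$. It replaces $\phi(y)$ by $-\phi(-y)$ and $\bar b$ by $-\bar b$. Therefore $\bE[\chi\bar b]=0$. Invariance under lattice shifts shows that $\bar\phi=\bE[\chi\phi]$ is $\bZ^d$-periodic. By \eqref{cell} and $\bE b=0$,
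\begin{equation}\label{mean}
a_0:\nabla^2\bar\phi^l=-\bE\big[\chi\,(a_1:\nabla^2\phi^l+b\cdot\nabla\phi^l)\big]+\bE[(1-\chi)b_l].
\end{equation}
All moments of $\omega_k$ are $O(\delta)$. By Lemma \ref{l:det}(i), the right side is $O(\delta)$ in $L^p(Q_0)$. Inequality \eqref{cz} on the unit torus and the Sobolev embedding give $\|\nabla\bar\phi\|_\infty\lesssim\delta$. Combining this with Step 1, we see that $\chi\nabla\phi(y)$ and $\chi n\bar b$ have sub-Gaussian norm $O(\eps_0)$.

\emph{Step 3: a gap.} On $\{\fm\le\eta\}$, Lemma \ref{l:det}(i) makes $\nabla\phi$ uniformly H\"older continuous in $y$, and (iii) controls the dependence on $\sigma$. So the suprema in $\fm$ are determined, up to $\eta/8$, by a deterministic net of at most $n^C$ pairs $(\sigma,y)$. Also $\bP(|\omega_k|>\eta/4)\le Ce^{-c/\delta^2}$. A union bound gives
\begin{equation}\label{gap}
\bP(\eta/4<\fm\le\eta/2)\le n^Ce^{-c/\eps_0^2}\le\tfrac14
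\end{equation}
if $c_0$ is small. The function $m(\theta)=\bE\min(\fm(\theta\omega),\eta)$ is continuous, and $m(0)=0$. It cannot take the value $3\eta/8$. If it did, Step 1 would give $\eta/4<\fm<\eta/2$ with probability at least $3/4$, contradicting \eqref{gap}. Hence $m(1)<3\eta/8$, and Step 1 gives the bound on $\bP(\cE_0^c)$.

\emph{Step 4: the case $\theta=1$.} Step 2 and Lemma \ref{l:det}(i) give \eqref{mom}, even with $\chi^q$ in place of $\one_{\cE_0}$. Inserting this in \eqref{mean} improves the right side to $O(\delta\eps_0+\delta\,\bP(\cE_0^c)^{1/2})=O(\eps_0^2)$. Thus, for each of the three fields, $\bE[\chi Z]$ is $\bZ^d$-periodic and has norm $O(\eps_0^2)$ in $L^2(Q_0)$.

Let $\|\psi\|_2=1$ and $\Xi=\chi\int Z(x/h)\psi(x)\,dx$. We have just shown that $|\bE\Xi|\lesssim\eps_0^2$. By Lemma \ref{l:det}(iii), the gradient of the integral with respect to $(g_{k,i})$ is $O(n^{-d/2}n\delta)=O(T^{-1/2})$ on $\{\fm\le\eta\}$. There the integral itself is bounded, and the gradient of $\chi$ is $O(\eps_0\one_{\cE_0^c})$. The Gaussian Poincar\'e inequality gives
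\[
\operatorname{Var}\Xi\lesssim T^{-1}+\eps_0^2\,\bP(\cE_0^c)\lesssim T^{-1}+\eps_0^4 ,
\]
which proves \eqref{lin}.
\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{a:main}

We fix $\eta$ small enough for Appendix \ref{a:corr} and for the estimates below, and take $C_0=1/c_0$. Norms are now taken on $\bT^d$, and $\|\cdot\|_{m,q}$ is the $W^{m,q}$ norm.

\subsection{Removing the large drift}

Work on $\cE_0$. Let $\varrho$ be a smooth radial probability density on $\bC^{d\times d}$, supported in the ball of radius $r_0/2$. Holomorphic functions have the mean value property, so
\begin{equation}\label{two}
Z^h(x):=Z(D(x),x/h)=\int_\cU\varrho(D(x)-\sigma)\,Z(\sigma,x/h)\,d\sigma .
\end{equation}
The same integral selects a version of $Z$ that is continuous in $\sigma$ for almost every $y$. For this version \eqref{cell} holds at $(\sigma,y)=(D(x),x/h)$ for almost every $x$. Put $B_{il}=\delta_{il}+(\partial_i\phi^l)^h$. Then
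\[
\partial_jB_{il}=h^{-1}(\partial_i\partial_j\phi^l)^h+\Gamma_{ijl},\qquad
\Gamma_{ijl}(x)=\int_\cU\partial_{x_j}[\varrho(D(x)-\sigma)]\,\partial_i\phi^l(\sigma,x/h)\,d\sigma .
\]
The fields $Z^h$ and $\Gamma$ are averages over $\sigma$ with bounded deterministic weights. They therefore inherit \eqref{mom} and \eqref{lin}.

On $Bin_k$, Lemma \ref{l:data} gives
\[
\hat A=h^{-1}D\beta_k+A+r,\qquad\hat a=a+\tfrac12DS_kD+R,
\]
where $A$, $D$ and $a$ are evaluated at $x$, and
\begin{align}
r&=[A(x_k)-A]+[h^{-1}(D(x_k)-D)\beta_k+\mu_k]+r_k,\label{r}\\
R&=[a(x_k)-a]+R',\qquad R'=\tfrac12[D(x_k)S_kD(x_k)-DS_kD]+R_k .\label{R}
\end{align}
All moments of $\sup_{Bin_k}|r|$ are $O(\eps)$, and all moments of $\sup_{Bin_k}|R|$ are $O(h)$. The $L^2(\bP)$ norm of $\sup_{Bin_k}|R'|$ is $O(h\eps)$.

For $\hat u\in W^{2,p}$ define $V\in W^{1,p}$ by $\partial_i\hat u=B_{il}V_l$. The terms of order $h^{-1}$ combine, by \eqref{cell}, into $n\bar b$. We obtain
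\begin{equation}\label{key}
\hat L\hat u=(a+K):\nabla V+(A+J)\cdot V ,
\end{equation}
where
\begin{align*}
K_{lj}&=(\hat a-a)_{lj}+(B-I)_{il}\,\hat a_{ij},\\
J_l&=(n\bar b_l)^h+h^{-1}R_{ij}(\partial_i\partial_j\phi^l)^h+\hat a_{ij}\Gamma_{ijl}+r_iB_{il}+A_i(B-I)_{il}.
\end{align*}
Symmetry of $\nabla^2\hat u$ gives
\begin{equation}\label{curl}
\partial_jV_i-\partial_iV_j=(B-I)_{jl}\,\partial_iV_l-(B-I)_{il}\,\partial_jV_l+(\Gamma_{jil}-\Gamma_{ijl})V_l .
\end{equation}

Put $\cZ=\|K\|_{2p}+\|B-I\|_{2p}+\|J\|_p+\|\Gamma\|_p$. Applying \eqref{mom} and H\"older's inequality in each bin gives $\bE[\one_{\cE_0}\cZ^2]\lesssim\eps^2$. Let
\[
\cE=\cE_0\cap\{\|R\|_\infty\le\eta\}\cap\{\|J\|_p\le\eta\}.
\]
A union bound with moments of order $d+2$ gives $\bP(\|R\|_\infty>\eta)\lesssim h^2$. With Markov's inequality for $J$, we get
\begin{equation}\label{good}
\bP(\cE^c)\lesssim\eps^2,\qquad
\|K\|_\infty+\|B-I\|_\infty+\|\Gamma\|_\infty+\|J\|_p\le C\eta\quad\text{on }\cE .
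\end{equation}

\subsection{Resolvents}

The operator $L$ has the simple eigenvalue $0$ and a spectral gap. We can thus choose $\gamma\in(0,1)$ and $\vartheta\in(\pi/2,\pi)$ so that $0$ is its only spectral point in the sector $|\arg(\lambda+\gamma)|\le\vartheta$. Let $\Sigma$ be this sector with the disc $|\lambda|<\gamma/2$ removed. The standard resolvent estimates for smooth elliptic operators \cite{Lun} state that, for $\lambda\in\Sigma$ and $1<q<\infty$,
\begin{equation}\label{res}
|\lambda|\|u\|_q+|\lambda|^{1/2}\|\nabla u\|_q+\|\nabla^2u\|_q\lesssim\|(\lambda-L)u\|_q ,
\end{equation}
and likewise for the formal transpose $L^*$. By duality and interpolation, $(\lambda-L)u=f+\dv G$ implies
\begin{equation}\label{resd}
|\lambda|\|u\|_p+|\lambda|^{1/2}\|\nabla u\|_p\lesssim\|f\|_p+|\lambda|^{1/2}\|G\|_p .
\end{equation}

For any function $u$ and vector field $V$ in $W^{1,p}$, define the residuals
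\[
F_0=\lambda u-a:\nabla V-A\cdot V,\qquad F_1=\nabla u-V,\qquad F_2=\curl V .
\]
In the sense of distributions,
\begin{equation}\label{id}
(\lambda-L)u=F_0-a:\nabla F_1-A\cdot F_1 .
\end{equation}
We claim that
\begin{equation}\label{sys}
\cN(u,V):=|\lambda|\|u\|_p+|\lambda|^{1/2}(\|\nabla u\|_p+\|V\|_p)+\|\nabla V\|_p
\lesssim\|F_0\|_p+|\lambda|^{1/2}\|F_1\|_p+\|F_2\|_p .
\end{equation}
The terms with $u$ are bounded by \eqref{id} and \eqref{resd}, and $V=\nabla u-F_1$. Freezing coefficients in \eqref{cz} gives $\|\nabla V\|_p\lesssim\|a:\nabla V\|_p+\|F_2\|_p+\|V\|_p$, and $a:\nabla V=\lambda u-A\cdot V-F_0$. This proves \eqref{sys}. Note also that $\|V\|_\infty\lesssim\cN(u,V)$, because $p>d$.

Work on $\cE$, and suppose that $(\lambda-\hat L)\hat u=f$ with $\hat u\in W^{2,p}$. Let $V=B^{-1}\nabla\hat u$. By \eqref{key}, the residuals of $(\hat u,V)$ are
\[
F_0=f+K:\nabla V+J\cdot V,\qquad F_1=(B-I)V,
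\]
with $F_2$ given by \eqref{curl}. By \eqref{good}, all terms other than $f$ contribute at most $C\eta\,\cN(\hat u,V)$ to \eqref{sys}. They can be absorbed, so $\cN(\hat u,V)\lesssim\|f\|_p$. The operator $\lambda-\hat L:W^{2,p}\to L^p$ is Fredholm of index zero, because $\hat a$ is uniformly close to $a$. It is therefore invertible for all $\lambda\in\Sigma$, and $\hat L$ generates an analytic semigroup on $L^p$.

Let $f$ be bounded, and put $u=(\lambda-L)^{-1}f$, $e=\hat u-u$ and $E=V-\nabla u$. The pair $(e,E)$ has the same residuals as above, without the term $f$. Substitute $V=E+\nabla u$ in them and absorb the terms containing $E$. By H\"older's inequality and \eqref{res} with $q=2p$,
\[
\cN(e,E)\lesssim|\lambda|^{1/2}\cZ\,\|u\|_{2,2p}\lesssim|\lambda|^{1/2}\cZ\,\|f\|_\infty .
\]
In particular, with constants independent of $\eta$,
\begin{equation}\label{err}
\|e\|_\infty\lesssim\cZ\|f\|_\infty,\qquad\|E\|_{1,p}\lesssim|\lambda|^{1/2}\cZ\|f\|_\infty .
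\end{equation}

\subsection{Parts (a) and (c)}

It\^o's formula holds for $W^{2,p}$ functions of a nondegenerate diffusion with bounded coefficients \cite{Kry}. For $\lambda\ge1$ and continuous $f$ it gives $\hat u(x)=\int_0^\infty e^{-\lambda t}\hat P_tf(x)\,dt$ at every $x$. By uniqueness of Laplace transforms, $\hat P_t$ coincides with the analytic semigroup.

Let $\Pi$ and $\hat\Pi$ be the Riesz projections of $L$ and $\hat L$ for the circle $\mathcal C_0=\{|\lambda|=\gamma/2\}$. By \eqref{err} and \eqref{good}, they differ by at most $C\eta<1$ as operators on $L^\infty$. So $\hat\Pi$ has rank one, and its range consists of the constants because $\hat L1=0$. If $\mathcal C_1$ is the boundary of the sector, then
\[
\hat P_tf=\hat\Pi f+\frac1{2\pi i}\int_{\mathcal C_1}e^{\lambda t}(\lambda-\hat L)^{-1}f\,d\lambda ,
\]
and similarly for $P_t$. Letting $t\to\infty$ shows that $\hat\Pi f=\hat\rho(f)$. Writing $e=e_\lambda$, we get for $t_0\le t\le\infty$
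\begin{equation}\label{dun}
\hat P_tf-P_tf=\frac1{2\pi i}\int_{\mathcal C_0}e_\lambda\,d\lambda+\frac1{2\pi i}\int_{\mathcal C_1}e^{\lambda t}e_\lambda\,d\lambda,
\qquad|e^{\lambda t}|\le e^{t_0\operatorname{Re}\lambda}\ \text{ on }\mathcal C_1 .
\end{equation}
By \eqref{err}, the supremum in (a) is at most $C\cZ$ on $\cE$. It is bounded on $\cE^c$, and (a) follows from \eqref{good}.

For (c), note that $\eps\to0$. Every subsequence has a further subsequence along which, almost surely, $\cE$ eventually occurs and $\cZ\to0$. For smooth periodic $u$ let $\hat u=(1-\hat L)^{-1}(1-L)u$. By \eqref{err}, $\hat u-u=\hat L\hat u-Lu$ tends to zero uniformly. Also, $\hat u(Y_t)-\int_0^t\hat L\hat u(Y_s)\,ds$ is a martingale. On a compact state space these two facts imply tightness, and every limit solves the martingale problem for $L$ \cite[Sections 3.9 and 4.8]{EK}. This problem is well posed, which gives convergence on $\bT^d$. Lifting continuous paths to $\bR^d$ is a continuous map, and (c) follows.

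\subsection{Part (b)}

Let $\|f\|_{C^1}=\|g\|_\infty=1$ and $v=(\lambda-L^*)^{-1}g$. By \eqref{res}, applied also to the differentiated equation for $u$, we have $\|v\|_{2,p}+\|u\|_{3,p}\lesssim1$. Testing \eqref{id} for the pair $(e,E)$ against $v$ gives, on $\cE$,
\[
\int ge\,dx=\int v\,(K:\nabla V+J\cdot V)\,dx+\int\big(\dv(av)-Av\big)\cdot(B-I)V\,dx .
\]
By \eqref{err}, replacing $V$ by $\nabla u$ changes the right side by $O(|\lambda|^{1/2}\cZ^2)$. What remains is a sum of integrals of the entries of $K$, $J$ and $B-I$ against deterministic weights that are bounded in $W^{1,p}$.

Call a random field $H$ \emph{negligible} if, for all deterministic $\psi$,
\[
\bE\Big[\one_\cE\Big|\int H\psi\,dx\Big|\Big]\lesssim(\eps^2+T^{-1/2})\|\psi\|_{1,p}.
\]
Every term of $K$, $J$ and $B-I$ is of one of the following four types, and each type is negligible.

\smallskip\noindent\textbf{Type 1:} a field $Z^h$ or $\Gamma$ times a bounded deterministic function. These are negligible by \eqref{lin} and \eqref{two}. They include $B-I$, $(B-I)^\top a$, $(n\bar b)^h$, $a_{ij}\Gamma_{ijl}$, $A_i(B-I)_{il}$ and $h^{-1}[a(x_k)-a]:(\nabla^2\phi)^h$.

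\smallskip\noindent\textbf{Type 2:} a field with $\bE[\one_\cE\|H\|_1]\lesssim\eps^2$. These are negligible because $\|\psi\|_\infty\lesssim\|\psi\|_{1,p}$. They include $r_k$ and $R'$. By the Cauchy--Schwarz inequality they also include the products $(B-I)^\top(\hat a-a)$, $(\hat a-a)_{ij}\Gamma_{ijl}$, $r_i(B-I)_{il}$ and $h^{-1}R':(\nabla^2\phi)^h$.

\smallskip\noindent\textbf{Type 3:} the first brackets in \eqref{r} and \eqref{R}. These are deterministic, of size $O(h)$, and have average $O(h^2)$ over each bin. The Poincar\'e inequality in each bin gives $|\int H\psi\,dx|\lesssim h^2\|\psi\|_{1,p}$.

\smallskip\noindent\textbf{Type 4:} the fields $DS_kD$, $h^{-1}(D(x_k)-D)\beta_k$ and $\mu_k$. Each is centered, of size $O(\delta)$ in $L^2(\bP)$, and uncorrelated between bins. So the integral has $L^2(\bP)$ norm $O(\delta h^{d/2}\|\psi\|_\infty)$, and $\delta h^{d/2}\le T^{-1/2}$.

\smallskip
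Consequently $\bE[\one_\cE|\int ge_\lambda\,dx|]\lesssim|\lambda|^{1/2}(\eps^2+T^{-1/2})$. We integrate this bound along the contours in \eqref{dun}. The event $\cE^c$ contributes $O(\eps^2)$, and (b) follows.\qed

\section{Proofs of Theorems \ref{t:cost} and \ref{t:freeze}}\label{a:cost}

\subsection{Length of the run}

Take $F=\one_{Bin_k}$, so that $\rho(F)\asymp h^d$. By \eqref{pot} and \eqref{dyn}, the expected number of steps needed to collect $\lceil M_0\rceil$ points in $Bin_k$ is $O(M_0n^d)$ from every starting point. By the Markov property this number $\nu$ satisfies $\bE_x\exp(\nu/(CM_0n^d))\le2$. Collecting $M$ points takes at most $\lceil M/M_0\rceil$ such rounds. Summing over the bins gives
\[
\bE\exp\big(N/(CM_0n^d)\big)\le n^d\,2^{\lceil M/M_0\rceil}.
\]
Jensen's inequality yields $\bE N\lesssim n^d(M+M_0\log n)$, which is the upper bound.

Clearly $\tau N\ge T$. Now let $d\ge2$ and let $n$ be large. The lower bound in \eqref{heat}, used for $h^2\le j\tau\le1$, gives
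\[
U\ge(c\ell h^2-Ch^d)/\tau\ge c'M_0\quad\text{on }Bin_k .
\]
Suppose that $x$ is at distance at least $n^{-\xi}$ from $Bin_k$, where $0<\xi<1$. The upper bound in \eqref{heat} gives $U(x)\lesssim\tau^{-1}h^2(1+\xi\log n)$ for $d=2$, and $U(x)\lesssim\tau^{-1}h^dn^{\xi(d-2)}$ for $d\ge3$. For a small fixed $\xi$, this is at most $c'M_0/2$. By \eqref{dyn}, the expected number of steps to reach $Bin_k$ from $x$ is then at least $cM_0n^d$.

Matthews' bound \cite{Mat} says that visiting $m$ disjoint sets takes expected time at least $t_*\sum_{i<m}1/i$, where $t_*$ is the least expected hitting time of one of the sets from a point of another. We apply it to $m\asymp n^{\xi d}$ bins at mutual distance at least $n^{-\xi}$. This gives $\bE[\tau N]\gtrsim\tau M_0n^d\log n=\Tc$.\qed

\subsection{Freezing}

Here the remainders in Lemma \ref{l:data} vanish. The process $y(s)=Y_{h^2s}/h$ has generator $\cL=\frac12G_k:\nabla^2+\beta_k\cdot\nabla$ on $Q_k$, where
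\[
G_k=\frac1M\sum_ig_{k,i}g_{k,i}^\top,\qquad\beta_k=\frac1M\sum_ig_{k,i}.
\]
Call a cell \emph{regular} if all diagonal entries of $G_k$ lie in $[n^{-1/8},n^{1/8}]$. In a regular cell the entries of $\beta_k$ are at most $n^{1/16}$ in absolute value. Since $\bP(\chi_M^2/M<t)\le(et)^{M/2}$ and $M\ge17d$, all cells are regular with probability tending to one.

Let $\Lambda_j=\{|y|_\infty<10j+\frac12\}$ for $0\le j\le j_*=\lfloor n^{3/4}\rfloor$, and let $\nu_j$ be the exit time from $\Lambda_j$. Let $\mathcal A_j$ be the event that $\nu_j\le n^3$ and all cells of $\Lambda_j$ are regular. These events decrease in $j$. Fix $j<j_*$, and condition on the cells of $\Lambda_j$ and on the path up to $\nu_j$. The law of the stopped path depends only on these cells, so the other cells keep their original law. We show that on $\mathcal A_j$ the conditional probability of $\nu_{j+1}>n^3$ is at least $n^{-1/2}/6$.

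By symmetry we may assume that $z=y(\nu_j)$ has $z_1=10j+\frac12$. Choose a vertex $v\in(\bZ+\frac12)^d$ with $v_1=z_1+2$ and $|v_m-z_m|\le\frac12$ for $m\ge2$. The cube $\Lambda=\{|y-v|_\infty<2\}$ consists of $4^d$ cells in $\Lambda_{j+1}\setminus\Lambda_j$. Put $\theta=(\log n)^{-2}$, and call $\Lambda$ a \emph{trap} if
\[
-\operatorname{sign}(k_m-v_m)\,(g_{k,i})_m\in[\theta,2\theta]\quad\text{for all cells $k$ of $\Lambda$, all $i\le M$ and all $m\le d$}.
\]
For $c_1$ small and $n$ large, this has probability at least $(\theta/3)^{d4^dM}\ge n^{-1/4}$. The cells of a trap are regular. Independently, all cells outside $\Lambda_j\cup\Lambda$ are regular with probability at least $1/2$. Fix an environment in which both events occur.

\emph{Entering the trap.} Put $r=n^{-1/4}$. Let $\nu$ be the time that the process started at $z$ needs to leave $\{|y_1-z_1|<r,\ |y_m-z_m|<\frac14\text{ for }m\ge2\}$. In this box $\cL(y_1-z_1)^2\ge n^{-1/8}/2$, so $\bE\nu\le2n^{-3/8}$. It\^o's formula then gives
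\[
\bE(y_m(\nu)-z_m)^2\le2n^{1/8}\,\bE\nu=o(1),\qquad|\bE\,y_1(\nu)-z_1|\le n^{1/16}\,\bE\nu=o(r).
\]
Hence the process leaves through the face $y_1=z_1+r$ with probability $\frac12+o(1)\ge\frac13$.

\emph{Staying in the trap.} Let $u_m=(y_m-v_m)/(4\theta)$ and $\Psi=\sum_m\cosh u_m$. In $\Lambda$,
\[
\cL\Psi\le\sum_m\Big(\tfrac18\cosh u_m-\tfrac14|\sinh u_m|\Big)\le d/8 ,
\]
and $\Psi\ge\cosh(1/(2\theta))$ on $\partial\Lambda$. The process starts from a point with $|y_1-v_1|=2-r$ and $|y_m-v_m|\le\frac34$ for $m\ge2$. By optional stopping, it leaves $\Lambda$ within time $n^3$ with probability at most
\[
e^{-r/(4\theta)}+Cn^3e^{-1/(4\theta)}\le1-r
\]
for large $n$.

Multiplying the four probabilities gives $n^{-1/4}\cdot\frac12\cdot\frac13\cdot r=n^{-1/2}/6$, as claimed. Hence $\bP(\mathcal A_{j_*})\le(1-n^{-1/2}/6)^{j_*}\to0$. Since all cells are regular with probability tending to one, $\bP(\nu_{j_*}\le n^3)\to0$. Returning to the original variables proves Theorem \ref{t:freeze}.\qed

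\begin{thebibliography}{99}
\bibitem{Ar} D.~G. Aronson, Bounds for the fundamental solution of a parabolic equation, \emph{Bull. Amer. Math. Soc.} 73 (1967).
\bibitem{BP} R.~F. Bass and \'E. Pardoux, Uniqueness for diffusions with piecewise constant coefficients, \emph{Probab. Theory Related Fields} 76 (1987).
\bibitem{BB} E. Baur and E. Bolthausen, Exit laws from large balls of (an)isotropic random walks in random environment, \emph{Ann. Probab.} 43 (2015).
\bibitem{BSZ} E. Bolthausen, A.-S. Sznitman and O. Zeitouni, Cut points and diffusive random walks in random environment, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39 (2003).
\bibitem{BNC} L. Boninsegna, F. N\"uske and C. Clementi, Sparse learning of stochastic dynamical equations, \emph{J. Chem. Phys.} 148 (2018).
\bibitem{BK} J. Bricmont and A. Kupiainen, Random walks in asymmetric random environments, \emph{Comm. Math. Phys.} 142 (1991).
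\bibitem{CT} X. Chen and I. Timofeyev, Non-parametric estimation of stochastic differential equations from stationary time-series, arXiv:2007.08054.
\bibitem{DPRZ} A. Dembo, Y. Peres, J. Rosen and O. Zeitouni, Cover times for Brownian motion and random walks in two dimensions, \emph{Ann. of Math.} 160 (2004).
\bibitem{EH} Eshwar R~A and G.~V. Honnavar, Weak-form recovery of stochastic generators, arXiv:2603.20904.
\bibitem{EK} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.
\bibitem{Feh} B.~J. Fehrman, On the existence of an invariant measure for isotropic diffusions in random environment, arXiv:1404.5274.
\bibitem{GO} A. Gloria and F. Otto, An optimal variance estimate in stochastic homogenization of discrete elliptic equations, \emph{Ann. Probab.} 39 (2011).
\bibitem{GHR} E. Gobet, M. Hoffmann and M. Rei\ss, Nonparametric estimation of scalar diffusions based on low frequency data, \emph{Ann. Statist.} 32 (2004).
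\bibitem{Hof} M. Hoffmann, Adaptive estimation in diffusion processes, \emph{Stochastic Process. Appl.} 79 (1999).
\bibitem{HZ} J.~H. Huggins and J. Zou, Quantifying the accuracy of approximate diffusions and Markov chains, arXiv:1605.06420.
\bibitem{Kry} N.~V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{Lun} A. Lunardi, \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}, Birkh\"auser, 1995.
\bibitem{Mat} P. Matthews, Covering problems for Markov chains, \emph{Ann. Probab.} 16 (1988).
\bibitem{NS} A. Naddaf and T. Spencer, Estimates on the variance of some homogenization problems, preprint, 1998.
\bibitem{OZ} H. Owhadi and L. Zhang, Metric-based upscaling, \emph{Comm. Pure Appl. Math.} 60 (2007).
\bibitem{SB} P. Sura and J. Barsugli, A note on estimating drift and diffusion parameters from timeseries, \emph{Phys. Lett. A} 305 (2002).
\bibitem{SZ} A.-S. Sznitman and O. Zeitouni, An invariance principle for isotropic diffusions in random environment, \emph{Invent. Math.} 164 (2006).
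\bibitem{Zei} O. Zeitouni, \emph{Random Walks in Random Environment}, Lecture Notes in Math. 1837, Springer, 2004.
\bibitem{ZHL} H. Zhang, J. Harlim and X. Li, Error bounds of the invariant statistics in machine learning of ergodic It\^o diffusions, arXiv:2105.10102.
\end{thebibliography}

\end{document}
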